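# The Size of Exact Policies for Two-stage Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Gangammanavar recently proposed piecewise linear difference-of-convex (PLDC) policies for two-stage stochastic linear programs with varying first-stage right-hand sides. Such a policy has one piece for each cell of right-hand sides that share an optimal basis. We ask how the number of cells, and with it the training effort, grows with the number $N$ of scenarios. Suppose that $k$ right-hand sides vary, the first stage has dimension $d$, and only the second-stage right-hand side is random. For equally likely scenarios there are always $O(N^k)$ cells. This order is attained whenever the scenarios are in general position and the limiting shadow prices fill a set of positive volume. For Monte Carlo samples we find the leading constant of the expected count. With unequal probabilities, the worst case is $\Theta(N^d)$ already for $k=1$, although a random perturbation of the cost restores $O(N^k)$. Finally, under density and nondegeneracy assumptions, $N^k$ is the threshold for learning. Every PLDC policy with $o(N^k)$ pieces is exact on a vanishing fraction of instances, whereas $n$ training solves suffice once $n/N^k\to\infty$.

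## 1 Introduction

We consider a two-stage stochastic linear program (2-SLP) with $N$ scenarios as a function of its first-stage right-hand side:
$$
v_N(b)=\min\{c^\top x+G(x) \mid Ax=b,\ x\in\mathcal X\},\qquad G(x)=\sum_{i=1}^N p_iQ_i(x), \tag{1}
$$
where $p_i>0$ is the probability of scenario $i$ and
$$
Q_i(x)=\min\{q^\top w \mid Ww=h^i-T^ix,\ w\ge0\}.
$$
The matrix $A\in\mathbb R^{k\times d}$ contains the constraints whose right-hand sides change between solves. All other first-stage constraints are absorbed in $\mathcal X$. Our main case is the sample average approximation (SAA) with a fixed technology matrix, that is, $p_i=1/N$ and $T^i=T$.

Sharma and Gangammanavar (2026) learn the map from $b$ to the optimal decision $x_N(b)$ and its recourse value $\eta_N(b)=G(x_N(b))$. They collect the cuts from earlier solves in a consolidated master problem and group the solved right-hand sides into cells by optimal basis. They then fit each output by a difference of two maxima of affine functions, with one piece per cell. The resulting PLDC policy is exact on the convex hull of each group.

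The strength of this guarantee depends on how many cells there are and how large they are. Since $N$ must grow for an SAA to be accurate, we ask: *how many pieces, and how many training solves, does an exact policy need as $N$ grows?* The function $G$ can have order $N^d$ affine pieces. We show that the answer is nevertheless of order $N^k$.

### 1.1 Relations to Parametric Programming and Random Arrangements

A parametric linear program can have exponentially many cells even with one parameter (Murty, 1980; see also Nemesch et al., 2026). Michini and Wang (2026) give upper bounds for polytopes with few edge directions and, extending Carstensen (1983), for lattice polytopes. For rational data, the shadow prices of our SAA lie in a lattice with mesh of order $1/N$. Lattice counting in their manner then gives $O(N^k)$ cells, with a constant that depends on the denominators. Our upper bound needs no arithmetic assumption. More importantly, its proof also gives the matching lower bound and limits what any stored piece or cut can cover. Misra et al. (2022) bound the effort of learning active sets in terms of the number of sets that carry most of the probability. Our results determine the order of the corresponding number of cells for an SAA.

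Several of our tools have earlier sources. The tiling in Section 2 is a fine mixed subdivision (Huber and Sturmfels, 1995), and the smallness of its tiles is akin to the Shapley–Folkman lemma (Starr, 1969). Our worst-case example composes sawtooth maps, as in Telgarsky (2016). Its closest analogue is the construction of zonotopes with large planar sections by Rörig et al. (2009), where the generator directions vary with the size of the example.

For random data, the closest results are the expected $k$-set counts of Bárány and Steiger (1994), Portnoy's (1991) $O_p(N\log N)$ bound on quantile regression breakpoints, and Knight's (2008) limit law for a regression quantile basis. Conditioning on a basis goes back at least to Koenker and Bassett (1978). We know of no earlier matching lower bound, leading constant, or training threshold for (1).

### 1.2 Contributions

1. For equally likely scenarios there are $O(N^k)$ cells. In general position, their number equals, up to constant factors, the number of balls of radius $1/N$ needed to cover the shadow prices (Theorem 1). This result is deterministic.
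2. For arbitrary probabilities the worst case is $\Theta(N^d)$, even with simple recourse and $k=1$. After a Gaussian perturbation of $c$, the expected number is $O(N^k)$, also with scenario-dependent technology matrices (Theorem 2).
3. One piece per cell is optimal up to a constant among all PLDC policies, however they are trained. The training size needed for exactness has a threshold at $N^k$ (Theorem 3).
4. For sampled scenarios, the expected number of cells divided by $N^k$ converges to an explicit integral (Theorem 4).

### 1.3 A Motivating Example

Suppose that area $j\in\{1,\dots,k\}$ must schedule a total output $b_j$ from two plants, each with output in $[1/4,3/4]$. Each plant pays the absolute difference between its output and a local load. The loads are independent and uniform on $[0,1]$, and a small cost perturbation breaks ties.

As $b_j$ grows, the plants take turns: one rests at a sampled load while the other advances to its next one. Each area therefore has about $N$ cells per unit length, and the cells of the whole problem are products. With $N=500$, $k=5$, and each $b_j$ in an interval of length $0.2$, there are about $10^{10}$ cells.

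This count is easy because every plant moves monotonically. When the recourse couples the plants, a decision can cross the same kink many times. We show that this can raise the exponent for unequal probabilities, but not for equal ones.

### 1.4 Notations and Background

We assume the following throughout.

- **A1.** After the fixed equality constraints are eliminated, $\mathcal X\subset\mathbb R^d$ is a full-dimensional polytope and $A$ has rank $k\ge1$.
- **A2.** The recourse is relatively complete and bounded below, and $W$ has full row rank.

Let $\Pi\subset\mathbb R^m$ be the convex hull of the vertices of $\{\pi\mid W^\top\pi\le q\}$. Then
$$
Q_i(x)=\max_{\pi\in\Pi}\pi^\top(h^i-T^ix),
$$
and we use this formula for all $x$ and $h^i$.

A *cell* is a maximal $k$-dimensional convex subset of $\mathcal B=A\mathcal X$ on which $v_N$ is affine. Its *price* is the gradient of $v_N$ there. We write $L_N$ for the number of cells and $L_N(K)$ for the number that meet $K$.

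Interior points of different cells cannot share an optimal basis, either in the extensive form or in a master problem that is exact at both. Such a basis would give an affine minorant of $v_N$ that is tight at both points. Degenerate bases can split a cell further, and we avoid this by grouping right-hand sides by price.

For a convex set $D$, let $\operatorname{lin}D$ be the subspace parallel to its affine hull. For a face $F$ of $\mathcal X$, including $\mathcal X$ itself, let $P_F$ be the orthogonal projection onto $\operatorname{lin}F$. Let $\partial_F$ denote the subdifferential of a function restricted to $\operatorname{aff}F$. The set $\mathcal B^\circ$ is obtained from $\mathcal B$ by removing the finitely many sets $AF$ of dimension less than $k$. The letter $C$ denotes constants independent of $N$ and of the scenarios.

We use two standard facts about finite convex functions $u_N$ that converge pointwise to a finite function $u$ on an open convex set.

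- **F1.** For compact $K$ and $\varepsilon>0$, the set $\partial u_N(K)$ eventually lies within distance $\varepsilon$ of $\partial u(K)$. This follows from Rockafellar (1970, Theorem 24.5).
- **F2.** For open $U$, $\liminf\operatorname{vol}\partial u_N(U)\ge\operatorname{vol}\partial u(U)$. This follows from the weak convergence of Monge–Ampère measures (Gutiérrez, 2001, Section 1.2).

## 2 Counting the Cells

Fix the $p_i$ and $T^i$. We call $c$ *nondegenerate* if (1) has a unique solution for every $b\in\mathcal B$ and every choice of $h^1,\dots,h^N$. The scenarios are in *general position* if, for every face $F$ and every $x\in\operatorname{aff}F$, the subspaces $\operatorname{lin}\partial_FQ_i(x)$, $i=1,\dots,N$, form a direct sum. In particular, at most $d$ of them are nonzero.

**Lemma 1.** *Every $c$ outside finitely many hyperplanes is nondegenerate. Every $(h^1,\dots,h^N)$ outside finitely many hyperplanes is in general position. If a sequence of data $(c,h^1,\dots,h^N)$ converges, every price of the limiting instance is a limit of prices of the approximating instances.*

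The proof is in Appendix A. By the last statement, upper bounds need only be proved for generic data. The next lemma ties each cell to a subdifferential of $G$.

**Lemma 2.** *Let $c$ be nondegenerate, and let $b$ be interior to a cell $\mathcal C$ with price $y$. Let $F$ be the smallest face containing $x=x_N(b)$. Put $D=\partial_FG(x)$ and $E=\operatorname{lin}F\cap(\operatorname{lin}D)^\perp$.*

1. *The map $x_N$ is affine on $\mathcal C$, and every $Q_i$ is affine on $x_N(\mathcal C)$.*
2. *The matrix $A$ maps $E$ bijectively onto $\mathbb R^k$, and the slope of $x_N$ on $\mathcal C$ is $(A|_E)^{-1}$. In particular, $\dim D=\dim F-k$.*
3. *The price $y$ is the only vector with $P_F(A^\top y-c)\in D$. Hence different cells give different pairs $(F,D)$.*

*Proof.* Since $v_N$ is affine on $\mathcal C$, convex combinations of optimal solutions over $\mathcal C$ are optimal. By uniqueness, $x_N$ is affine. The objective is affine on $x_N(\mathcal C)$, and hence so is each convex summand.

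The point $x$ is relatively interior to $x_N(\mathcal C)$, so the $k$-dimensional space $\operatorname{lin}x_N(\mathcal C)$ lies in $E$. Near $x$, the objective is affine along $E$, so uniqueness forces $E\cap\ker A=\{0\}$. This proves part 2.

Finally, $x$ minimizes $c^\top x+G(x)-y^\top Ax$ over $\mathcal X$, which gives the inclusion in part 3. If $y'$ also satisfies it, then $A^\top(y-y')\perp E$. Since $AE=\mathbb R^k$, we get $y'=y$. ∎

When $T^i=T$, the space $\operatorname{lin}D$ is spanned by vectors $P_FT^\top(\pi-\pi')$, where $\pi,\pi'$ are vertices of $\Pi$. The slopes of $x_N$ therefore belong to a finite list that does not depend on $N$.

### 2.1 Equally Likely Scenarios

Let $\operatorname{cov}_N(Y)$ be the least number of balls of radius $1/N$ that cover $Y\subset\mathbb R^k$.

**Theorem 1.** *Let $p_i=1/N$ and $T^i=T$. There is a constant $C$, depending only on $(\mathcal X,A,T,\Pi)$, such that the following hold.*

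1. *For all costs and scenarios, every ball of radius $1/N$ contains at most $C$ prices, and $L_N\le CN^k$.*
2. *For scenarios in general position and every $K\subset\mathcal B^\circ$,*
$$
C^{-1}\operatorname{cov}_N(\partial v_N(K))\le L_N(K)\le C\operatorname{cov}_N(\partial v_N(K)).
$$

*Proof.* We first describe a tiling of the space of gradients and then derive both bounds from it.

**The tiling.** Assume general position and fix $F$. The sets $\partial_FG(x)$, $x\in\operatorname{aff}F$, are the faces of a polyhedral subdivision of a polytope. This is the subdivision into linearity domains of the conjugate of $G|_{\operatorname{aff}F}$. Call its maximal members tiles.

In the sum $N\partial_FG(x)=\sum_i\partial_FQ_i(x)$, all but at most $d$ summands are points. Each summand is the image of a face of $\Pi$ under $-P_FT^\top$. Thus $N\partial_FG(x)$ is a translate of a polytope from a fixed finite list. In particular,
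$$
\operatorname{diam}\partial_FG(x)\le C/N. \tag{2}
$$
Moreover, each tile has at most $C$ faces. If the tiles have dimension $j$, each has $j$-dimensional volume at least $N^{-j}/C$. Comparing volumes shows that a ball of radius $O(1/N)$ meets $O(1)$ tiles, and hence $O(1)$ sets $\partial_FG(x)$.

**Upper bounds.** By Lemma 1, we may assume generic data. Consider the cells that Lemma 2 associates with $F$. If their prices lie in a ball of radius $2/N$, their sets $D$ are distinct and meet a common ball of radius $O(1/N)$. There are $O(1)$ such sets, which proves the local bound.

Since $A(\operatorname{lin}F)=\mathbb R^k$, the map $P_FA^\top$ is injective. Also $P_F(A^\top y-c)\in-P_FT^\top\Pi$. The prices associated with $F$ therefore lie in a set of diameter at most $C$, whatever $c$ is. Cover this set by $O(N^k)$ balls of radius $1/N$ and sum over $F$. This proves part 1.

Every cell that meets $K$ has its price in $\partial v_N(K)$, so the local bound also gives the upper bound in part 2.

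**Lower bound.** Let $b\in K$, let $x$ be optimal at $b$, and let $F$ be its smallest face. Since $b\in\mathcal B^\circ$, the map $P_FA^\top$ is injective. Every $y\in\partial v_N(b)$ satisfies $P_F(A^\top y-c)\in\partial_FG(x)$. By (2), $\operatorname{diam}\partial v_N(b)\le C/N$.

The set $\partial v_N(b)$ contains the price of a cell containing $b$. Hence $L_N(K)$ balls of radius $C/N$ cover $\partial v_N(K)$. ∎

**Corollary 1.** *In the setting of Theorem 1, suppose that the scenario sets are in general position and that $v_N$ converges pointwise to a finite function $v$. For every compact $K\subset\mathcal B^\circ$,*
$$
C^{-1}\operatorname{vol}\partial v(\operatorname{int}K)\le\liminf_{N\to\infty}\frac{L_N(K)}{N^k}\le\limsup_{N\to\infty}\frac{L_N(K)}{N^k}\le C\operatorname{vol}\partial v(K).
$$

*Proof.* Up to constants, $N^{-k}\operatorname{cov}_N(Y)$ lies between the volume of $Y$ and that of its $1/N$-neighborhood. Apply F2 for the lower bound. For the upper bound, apply F1 and the compactness of $\partial v(K)$. ∎

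If $v$ is twice continuously differentiable, then $\operatorname{vol}\partial v(K)=\int_K\det\nabla^2v$. The hypotheses hold almost surely for independent scenarios with a density and a finite mean, but the corollary does not require sampling.

**Remark 1.** Deterministic second-stage rows are also allowed. Suppose that the sampled vector has a density only on an affine subspace $\mathcal H$. Cut $\mathcal X$ along those hyperplanes $(\pi-\pi')^\top(h-Tx)=0$ that do not depend on $h\in\mathcal H$, and define $\mathcal B^\circ$ using the faces of this subdivision. In the relative interior of such a face, a scenario can be nonsmooth along the face only on a hyperplane that moves with $h$. Almost surely, no $d+1$ such hyperplanes from different scenarios meet. Thus (2) holds there, which is all that the lower bound uses.

### 2.2 Unequal Probabilities

With unequal probabilities the tiles can be thin, and the packing argument fails. So does its conclusion.

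**Theorem 2.** *Allow arbitrary $p_i$ and $T^i$. With constants depending only on $(\mathcal X,A,\Pi)$, the following hold.*

1. *Always $L_N\le CN^d$. For every $d$ there is a fixed simple recourse model, with $k=1$, $c=0$, and a common $\{0,\pm1\}$ matrix $T$, in which suitable scenarios and probabilities give $L_N\ge\lfloor N/(10d)\rfloor^d$.*
2. *Suppose that $\|T^i\|\le1$ and that $c$ is Gaussian with any mean and covariance $\sigma^2I$, where $0<\sigma\le1$. Then $\mathbb E L_N\le C\sigma^{-(d-k)}N^k$.*

In the example, each group of scenarios has much smaller weight than the previous one and makes the next variable oscillate more often. Part 2 holds because a random cost seldom selects a thin tile. The proof is in Appendix B.

## 3 PLDC Policies for Sampled Scenarios

We now take $p_i=1/N$ and $T^i=T$, with the following assumptions.

- **B1.** The scenarios are independent copies of $\tilde h$. This vector has a finite mean and a density $\rho$ that is bounded away from zero on a neighborhood of $T\mathcal X$. The SAA uses a nondegenerate cost $c_N$, where $c_N\to c$ deterministically.
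- **B2.** The right-hand side $\tilde b$ is independent of the scenarios. Its law $\mathbb Q$ is supported on a convex body in $\mathcal B$, where its density lies between two positive constants. The true price $\nabla v(\tilde b)$ belongs to each hyperplane with probability zero.

Here $f$ and $v$ denote the objective and value function under the law of $\tilde h$. Almost surely, the SAA objective and $v_N$ converge uniformly to them.

The density bound in B1 is the usual one in the study of strongly convex recourse (Schultz, 1994). For almost every $c$ we can take $c_N=c$. Otherwise, $c_N$ breaks ties. The last condition in B2 holds if $v$ is strongly convex on the support. It excludes, for example, a varying inequality that is slack with positive probability.

### 3.1 The Training Threshold

A *PLDC policy with $s$ pieces* represents each output as a difference of two maxima of at most $s$ affine functions. It is *exact* at $b$ if it returns $(x_N(b),\eta_N(b))$. Such a difference can have far more than $s$ affine pieces, so one might hope to cover many more than $s$ cells. One might also hope that stored cuts carry over to many unseen cells. The next lemma rules out both.

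**Lemma 3.** *A PLDC policy with $s$ pieces is exact on a set of positive volume in at most $Cs$ cells. For scenarios in general position, a master problem with $s$ valid cuts attains $v_N$ at an interior point of at most $Cs$ cells.*

*Proof.* Write the recourse output as $\hat\eta=\phi_1-\phi_2$. On the convex region where a given piece of $\phi_1$ is active, $\hat\eta$ is concave. On a cell with price $y$ and decision slope $J$, we have $\nabla\eta_N=y-J^\top c_N$.

Suppose that, within this region, $\hat\eta=\eta_N$ on sets of positive volume in two different cells with the same $J$. Both functions are piecewise linear, so they agree near interior points $b,b'$ of these cells and of the region. Then
$$
(\nabla\hat\eta(b)-\nabla\hat\eta(b'))^\top(b-b')=(y-y')^\top(b-b')>0,
$$
which contradicts concavity. Since $J$ belongs to a fixed finite list, the first claim follows.

If the master attains $v_N(b)$, then some cut, with gradient $\beta$, is tight at $x_N(b)$. In the notation of Lemma 2, both $P_F\beta$ and $P_F(A^\top y-c_N)$ lie in $D$. By (2), the pair $(F,\beta)$ confines $y$ to a ball of radius $C/N$. By Theorem 1, that ball contains $O(1)$ prices. ∎

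We must also exclude the possibility that a few large cells carry most of the probability. Let $\mathcal C_N(\tilde b)$ be the almost surely unique cell containing $\tilde b$.

**Lemma 4.** *Under B1 and B2, for every $R>0$,*
$$
\limsup_{N\to\infty}\mathbb P\big(\operatorname{diam}\mathcal C_N(\tilde b)>R/N\big)\le Ce^{-R/C}.
$$

The proof, in Appendix C, shows that the scenarios with unique dual solutions remain independent after conditioning on those solutions and on the other scenarios.

We now recall the static procedure of Sharma and Gangammanavar (2026). Let $b^1,\dots,b^n$ be the training points, $\ell(j)$ the cell of $b^j$, and $g^j$ the optimal value of one output coordinate at $b^j$. The procedure selects a solution $(u,\bar u,\theta)$ of least $\ell_1$ norm to
$$
\langle u^{\ell(j)},b^i-b^j\rangle+g^j+\theta^j\le g^i+\theta^i,\qquad
\langle\bar u^{\ell(j)},b^i-b^j\rangle+\theta^j\le\theta^i\qquad\text{for all }i,j. \tag{3}
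$$
With $b^i$ replaced by the variable $b$, the two left-hand sides are the pieces of the two maxima. One index $j$ is used per cell, so there are at most $n$ pieces.

**Theorem 3.** *Assume B1 and B2.*

1. *If $s=o(N^k)$, then the supremum of $\mathbb Q(\phi\text{ is exact})$ over all PLDC policies $\phi$ with $s$ pieces tends to zero in probability. The same holds for the probability that a master problem with $s$ valid cuts attains $v_N$.*
2. *For every scenario set, system (3) built from $n$ independent draws from $\mathbb Q$ is almost surely feasible. The resulting policy is inexact at a new draw with probability at most $C(N^k/n)^{2/(k+1)}$.*

*Proof.* **Part 1.** By Lemma 3, the set of exactness lies in at most $Cs$ cells, up to a null set. The total probability of these cells is at most
$$
\mathbb Q\{b\mid\operatorname{diam}\mathcal C_N(b)>R/N\}+Cs(R/N)^k.
$$
Take expectations, let $N\to\infty$, and then let $R\to\infty$ using Lemma 4.

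**Part 2.** For feasibility we add a large multiple of a convex function with the same cells, a standard device (see Brandenburg et al., 2025). Let $y^\ell$ be the price of cell $\ell$, and let $\gamma^\ell$ be the gradient of the output coordinate there. Set
$$
\theta^i=Mv_N(b^i),\qquad \bar u^\ell=My^\ell,\qquad u^\ell=My^\ell+\gamma^\ell.
$$
For two points in one cell, (3) holds with equality. For points interior to different cells, the subgradient inequality for $v_N$ is strict, so (3) holds for large $M$.

Every solution of (3) gives exactness on the hull of each group, as in Theorem 1 of Sharma and Gangammanavar (2026). Indeed, the inequalities within a group hold in both directions and are therefore tight. The pieces of that group attain both maxima at its points, and hence on their hull.

The hull of $j$ uniform points in a $k$-dimensional convex body misses an expected fraction at most $C(j+1)^{-\nu}$ of it, where $\nu=2/(k+1)$ and $C$ depends only on $k$ (Groemer, 1974; Bárány and Larman, 1988). By B2, each draw is uniform on the support with some fixed probability $\alpha>0$. A cell that occupies a fraction $\omega_\ell$ of the support thus receives $j_\ell\sim\operatorname{Bin}(n,\alpha\omega_\ell)$ uniform points, and $\mathbb E(j_\ell+1)^{-1}\le(n\alpha\omega_\ell)^{-1}$. By the upper density bound and Jensen's inequality, the failure probability is at most
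$$
C\sum_{\ell:\,\omega_\ell>0}\omega_\ell(n\omega_\ell)^{-\nu}\le C(L_N/n)^\nu.
$$
Theorem 1 completes the proof. ∎

**Remark 2.** Part 1 does not depend on the training method, so it also applies to sequential training. It uses the output $\eta_N$, which cannot be omitted in general, since for $d=k$ the decision is $A^{-1}b$. However, $\eta_N$ can be replaced by any linear function of $x_N$ whose affine pieces differ from cell to cell. Lemma 3 then holds because a concave function has at most one affine piece with a given slope. In the example of Section 1.3, the total output of the first plants almost surely has this property.

### 3.2 The Leading Constant

Choose coordinates $x=(b,z)$, where $z\in\mathbb R^r$ and $r=d-k$. Write $a^z$ for the last $r$ entries of a vector $a$. Give each edge $e=(\pi,\pi')$ of $\Pi$ one orientation, let $\mathcal N_e$ be its normal cone, and define
$$
a_e=T^\top(\pi-\pi'),\qquad
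\lambda_e(x)=\frac1{\|\pi-\pi'\|}\int_{\mathcal N_e}\rho(Tx+\zeta)\,d\zeta,\qquad
H(x)=\sum_e\lambda_e(x)\,a_e^z(a_e^z)^\top.
$$
The integral is with respect to $(m-1)$-dimensional measure. The quantity $\lambda_e(x)$ is the density of kinks of type $e$ at $x$.

**Theorem 4.** *Assume B1. Suppose that $\rho$ is continuous, that $\rho(h)\le C(1+\|h\|)^{-m-2}$, and that the vectors $a_e$ span $\mathbb R^d$. Let $K\subset\mathcal B$ be a compact set on which the true solution $x^\star(b)$ is interior to $\mathcal X$. Then*
$$
\lim_{N\to\infty}\frac{\mathbb E L_N(K)}{N^k}=\int_K\kappa(x^\star(b))\,db,
$$
*where*
$$
\kappa(x)=\frac{1}{k!\,r!\,\det H(x)}\sum_{e_1,\dots,e_d}
\big|\det(a_{e_1},\dots,a_{e_d})\big|\,\big|\det(a^z_{e_1},\dots,a^z_{e_r})\big|\prod_{l=1}^d\lambda_{e_l}(x).
$$
*Empty determinants equal one.*

The proof is in Appendix D. The covariance of the sampled gradients cancels from the formula, and it does not matter whether those gradients lie in a lattice.

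As a check, take one area of Section 1.3 with load densities $\rho_1,\rho_2$ at the optimum. The formula gives $\kappa=2\rho_1\rho_2/(\rho_1+\rho_2)$. This agrees with the direct count $\rho_1\,dx_1/db+\rho_2\,dx_2/db$.

## 4 Conclusion

For an SAA with random second-stage right-hand sides, the number of varying first-stage right-hand sides sets the growth exponent of an exact policy. Under our nondegeneracy conditions, the numbers of cells, PLDC pieces, and training solves all scale as $N^k$. The first-stage dimension affects only the constants, although it becomes the worst-case exponent when the probabilities are unequal.

Our lower bounds concern exactness and scenarios in general position. They are therefore consistent with the good performance reported by Sharma and Gangammanavar (2026), whose test problems have discrete distributions and whose experiments allow an optimality tolerance. We have not proved that $L_N(K)/N^k$ concentrates around the constant in Theorem 4. That question and the multistage case remain open.

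## Appendix: Omitted Proofs

### A Proof of Lemma 1

**Costs.** Cut the feasible set at $b$ by all hyperplanes $(\pi-\pi')^\top(h^i-T^ix)=0$, where $\pi,\pi'$ are vertices of $\Pi$. The objective is affine on each resulting polytope. If the solution is not unique, one of these polytopes has an optimal edge. Its direction $w\neq0$ belongs to a finite list that does not depend on $b$ or the $h^i$. Moreover, $c^\top w=\sum_ip_i\pi_i^\top T^iw$ for some vertices $\pi_i$. These equations define finitely many hyperplanes in $c$.

**Scenarios.** Suppose that general position fails at $x\in\operatorname{aff}F$. For each $i$, choose differences $\delta_{il}$ of optimal dual vertices such that the vectors $P_F(T^i)^\top\delta_{il}$ form a basis of $\operatorname{lin}\partial_FQ_i(x)$. Taken together, these vectors satisfy a nontrivial relation with coefficients $\alpha_{il}$. Fix one such relation for each of the finitely many selections, and fix $x^F\in F$.

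Since $\delta_{il}^\top(h^i-T^ix)=0$ and $x-x^F\in\operatorname{lin}F$, we obtain
$$
\sum_i\Big(\sum_l\alpha_{il}\delta_{il}\Big)^\top(h^i-T^ix^F)=0.
$$
By independence within each scenario, some inner sum is nonzero. The equation thus defines a hyperplane in $(h^1,\dots,h^N)$.

**Limits.** The value functions converge uniformly. Apply F1 at one interior point of each cell of the limiting instance. ∎

### B Proof of Theorem 2

**Worst-case upper bound.** By Lemmas 1 and 2, it suffices to count the pairs $(F,\partial_FG(x))$. The set $\partial_FG(x)$ is determined by the signs of $O(N)$ affine functions of $x$. On a $j$-dimensional affine space, these functions have $O(N^j)$ sign patterns. Take $j\le d$.

**Gaussian costs.** By Lemma 1 and Fatou's lemma, assume general position. Fix a face $F$ with $A(\operatorname{lin}F)=\mathbb R^k$. Put $j=\dim F-k$, and let $P_0$ be the orthogonal projection onto the $j$-dimensional space $\operatorname{lin}F\cap\ker A$.

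The sets $D=\partial_FG(x)$ do not depend on $c$. By Lemma 2, such a set corresponds to a cell only if $\dim D=j$ and $-P_0c\in P_0D$. Let $I$ be the set of scenarios with $j_i=\dim\partial_FQ_i(x)\ge1$. Then $\sum_{i\in I}j_i=j$, and $D$ lies in a parallelotope with $j_i$ edges of length at most $Cp_i$ for each $i\in I$. Therefore
$$
\mathbb P(-P_0c\in P_0D)\le C\sigma^{-j}\prod_{i\in I}p_i.
$$
For a given $I$, the point $x$ satisfies $j$ independent kink equations from the scenarios in $I$. It thus lies in one of $O(1)$ affine spaces of dimension $k$, and these carry $O(N^k)$ sets $D$. Finally,
$$
\sum_I\prod_{i\in I}p_i=\prod_{i=1}^N(1+p_i)\le\exp(1).
$$
Summing over $F$ proves part 2.

**Worst-case lower bound.** Let $\mathcal X=[0,1]^d$, with the constraint $x_1=b$. Put $n=\lfloor N/(10d)\rfloor$, which we may assume is positive, and $\delta_j=n^{1-j}$. For $j<d$, let $\Gamma_j=\{0,2\delta_{j+1},\dots,2n\delta_{j+1}\}$ and define
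$$
\Phi_j=\sum_{a\in\Gamma_j}\big(|x_j+x_{j+1}-a|+|x_j-x_{j+1}-a|\big)+|1-x_{j+1}|,
\qquad
\Phi_d=\sum_{l=1}^n|x_d-l\delta_{d+1}|.
$$
On $\mathcal X$ we have $\Phi_j=2\sum_{a\in\Gamma_j}\max\{|x_j-a|,x_{j+1}\}+1-x_{j+1}$. Its slope in $x_{j+1}$ is $-1$ below $\operatorname{dist}(x_j,\Gamma_j)$ and at least $1$ above it.

Consider the objective $\sum_j\varepsilon^j\Phi_j$. For small $\varepsilon>0$, every solution satisfies $x_{j+1}=\operatorname{dist}(x_j,\Gamma_j)$ for all $j<d$. Otherwise, take the largest $j$ for which this fails, by an amount $\Delta$. Correct $x_{j+1}$ and recompute the later coordinates, each of which moves by at most $\Delta$. This gains at least $\varepsilon^j\Delta$ and loses at most $C_{n,d}\,\varepsilon^{j+1}\Delta$, a contradiction.

By induction, the unique solution is $x_j(b)=\operatorname{dist}(b,2\delta_j\mathbb Z)$. At every multiple of $n^{-d}$ in $(0,1)$, either $x_d(b)$ has a kink or it crosses a kink of $\Phi_d$. The argument for Lemma 2(1) shows that no such point is interior to a cell. Thus there are at least $n^d$ cells.

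It remains to realize this objective. Use the simple recourse function $\|h-Tx\|_1$, where $Tx$ lists all $x_j$ and all $x_j\pm x_{j+1}$. The objective has at most $5dn$ terms, each of the form $\omega|a-(Tx)_l|$. For each term, create two scenarios with $h_l=a$ and probabilities proportional to $\omega$. Set the other entries to $3$ in the first scenario and to $-3$ in the second. Those entries contribute a constant on $\mathcal X$. This uses at most $10dn\le N$ scenarios, and splitting scenarios gives exactly $N$. ∎

### C Proof of Lemma 4

Let $\mathcal O_\pi$ be the open cone of vectors $\zeta$ for which the vertex $\pi$ is the only maximizer of $\pi^\top\zeta$ over $\Pi$. In this proof, edges $e=(\pi,\pi')$ are taken in both orientations, and $a_e=T^\top(\pi-\pi')$.

**Consequences of B1.** There are vectors $\zeta$ arbitrarily close to the origin whose maximizing face is $e$. Near such a vector, only $\pi$ and $\pi'$ can be optimal vertices. Hence there is $\alpha>0$ such that
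$$
\mathbb P\big(\tilde h-Tx\in\mathcal O_\pi,\ (\pi-\pi')^\top(\tilde h-Tx)\le t\big)\ge\alpha t
\qquad(x\in\mathcal X,\ 0\le t\le\alpha). \tag{4}
$$
Each $\mathcal O_\pi$ also contains a ball close to the origin. Cover $T\mathcal X$ by finitely many small balls and apply the law of large numbers. After decreasing $\alpha$, the following holds with probability tending to one: for all $x\in\mathcal X$ and all $\pi$, at least $\alpha N$ scenarios satisfy $h^i-Tx\in\mathcal O_\pi$.

**Conditioning.** Fix $b$ and put $x=x_N(b)$. Let $I$ be the set of scenarios whose dual solution at $x$ is not unique, and let $\pi_i$ be the dual solution for $i\notin I$. Form a reduced problem by replacing each $Q_i$, $i\notin I$, with the linear function whose gradient is $-T^\top\pi_i$. Near $x$ its objective differs from the original one by a constant, so $x$ is its unique solution. The reduced problem depends only on $I$, $(\pi_i)_{i\notin I}$, and $(h^i)_{i\in I}$.

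Conversely, suppose that the reduced problem has a unique solution $\hat x$, at which no scenario in $I$ has a unique dual solution. If $h^i-T\hat x\in\mathcal O_{\pi_i}$ for every $i\notin I$, then $x_N(b)=\hat x$, with the same $I$ and $\pi_i$.

Consequently, given $I$, $(\pi_i)_{i\notin I}$, and $(h^i)_{i\in I}$, the remaining scenarios are independent. Each has the law of $\tilde h$ conditioned on $\tilde h-Tx\in\mathcal O_{\pi_i}$. Define
$$
t_e=\min\{(\pi-\pi')^\top(h^i-Tx)\mid i\notin I,\ \pi_i=\pi\}.
$$
By (4), uniformly in $b$,
$$
\mathbb P(t_e>R/N)\le(1-\alpha R/N)^{\alpha N}+o(1)\le\exp(-\alpha^2R)+o(1). \tag{5}
$$

**Diameter.** Let $b$ be interior to its cell, let $F$ be as in Lemma 2, and let $x'=x_N(b')$ for some $b'$ in that cell. Every $Q_i$ is affine on $[x,x']$, so $\pi_i$ remains optimal at $x'$ for $i\notin I$. It follows that
$$
x'-x\in\operatorname{lin}F,\qquad \max_e|a_e^\top(x'-x)|\le\max_et_e.
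$$
Call $F$ good if every $w\in\operatorname{lin}F$ orthogonal to all $a_e$ satisfies $Aw=0$. For a good face, linear algebra gives $\|b'-b\|\le C\max_et_e$.

For each other face, fix $w\in\operatorname{lin}F$ orthogonal to all $a_e$ with $Aw\ne0$. The graph of $\Pi$ is connected, so $\pi^\top Tw$ has the same value $\beta$ for all vertices. By Lemma 2, the price then satisfies $y^\top Aw=c_N^\top w-\beta$. By F1, the price at $\tilde b$ converges almost surely to $\nabla v(\tilde b)$. By B2, this limit avoids the hyperplane $y^\top Aw=c^\top w-\beta$. Hence $F$ is good with probability tending to one. A union bound over the edges in (5) completes the proof. ∎

### D Proof of Theorem 4

We need a local limit theorem that does not distinguish between lattice and nonlattice laws. Its proof extracts Bernoulli components, in the spirit of Davis and McDonald (1995).

**Lemma 5.** *Fix a basis $a_1,\dots,a_r$ of $\mathbb R^r$ and $\alpha>0$, and let $Z=\sum_l[0,1)a_l$. Suppose that $\|\xi\|\le1/\alpha$ and that, for each $l$, the law of $\xi$ has two atoms of mass at least $\alpha$ that differ by $a_l$. Let $\mu=\mathbb E\xi$, and let $\gamma$ be the centered normal density with the covariance of $\xi$. For a sum $S_N$ of $N$ independent copies of $\xi$, the function $u(t)=N^{r/2}\,\mathbb P(S_N\in t+Z)$ satisfies*
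$$
u(t)=\operatorname{vol}(Z)\,\gamma\Big(\frac{t-N\mu}{\sqrt N}\Big)+o(1),
\qquad
u(t)\le C\exp\Big(-\frac{\|t-N\mu\|^2}{CN}\Big),
$$
*uniformly in $t$ and in the law of $\xi$.*

*Proof.* Write the law as a mixture that, for each $l$, with probability $\alpha/r$ tosses a fair coin between the two atoms for $a_l$. Condition on the mixture labels and on the draws that are not coin tosses. Then $S_N$ is a fixed vector plus $\sum_l\beta_la_l$, with independent $\beta_l\sim\operatorname{Bin}(M_l,1/2)$. Except with exponentially small probability, every $M_l$ is at least $\alpha N/(2r)$.

The set $Z$ is a fundamental domain of the lattice generated by the $a_l$. Thus the event $S_N\in t+Z$ prescribes one integer value of $\beta$, and replacing $t$ by $t+a_l$ raises its $l$-th entry by one. Binomial probabilities are $O(M_l^{-1/2})$, and their consecutive differences are $O(M_l^{-1})$. Therefore
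$$
u(t)\le C,\qquad |u(t+a_l)-u(t)|\le CN^{-1/2}.
$$
Tile $t+jZ$ by $j^r$ translates of $Z$, where $j=\lceil\varepsilon\sqrt N\rceil$. This gives
$$
u(t)=(\sqrt N/j)^r\,\mathbb P(S_N\in t+jZ)+O(\varepsilon).
$$
The covariances are uniformly bounded and uniformly positive definite. By the Berry–Esseen theorem for convex sets (Bentkus, 2003), the last probability is within $O(N^{-1/2})$ of its normal approximation. Since $\gamma$ is uniformly Lipschitz, letting $N\to\infty$ and then $\varepsilon\to0$ gives the first claim.

For the second claim, split $S_N$ into two halves. If $S_N\in t+Z$, one half deviates from its mean by at least $(\|t-N\mu\|-C)/2$. Apply Hoeffding's inequality to that half and the bound $u\le C$ to the other. ∎

*Proof of Theorem 4.* We count each cell at its lowest vertex.

**Localization.** The gradient of the support function of $\Pi$ jumps by $\pi-\pi'$ across $\mathcal N_e$. Convolving its distributional Hessian with $\rho$ gives
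$$
\nabla^2f(x)=\sum_e\lambda_e(x)a_ea_e^\top.
$$
The $\lambda_e$ are continuous and positive on $\mathcal X$. Thus $f$ is $C^2$ and strongly convex there, and $H=\nabla_z^2f$. In particular, $x^\star$ is continuous near $K$ and $v$ is strongly convex.

Let $K'$ be a small closed neighborhood of $K$. By uniform convergence, with probability tending to one, $x_N(b)$ is interior to $\mathcal X$ for every $b\in K'$, and every cell that meets $K$ lies in $K'$. By Theorem 1, the complementary event contributes $o(N^k)$ to any expected cell count.

Only finitely many edge directions can occur in a cell, or in the images under $A$ of the cones below. Choose a linear functional on $\mathbb R^k$ that vanishes on none of them, and use it to define lowest vertices. It suffices to prove the formula for cells whose lowest vertex lies in $K$ and has an interior decision. The same calculation applies to $K'$, and we then let $K'$ shrink to $K$.

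**Vertices.** For a cell $\mathcal C$ with price $y$, the set $x_N(\mathcal C)$ consists of the minimizers of $c_N^\top x+G(x)-y^\top Ax$ over $\mathcal X$. At an extreme point $x$ of this set that is interior to $\mathcal X$, the set $\partial G(x)$ has dimension $d$. Hence $x$ solves $d$ independent equations $(\pi-\pi')^\top(h^i-Tx)=0$, each involving two optimal vertices of one scenario.

Almost surely, all scenarios not used in these equations have unique dual solutions at $x$. If $d$ different scenarios are used, then almost surely each has an edge $e_l=(\pi_l,\pi_l')$ as its optimal face. We call such a vertex simple.

**Simple vertices.** Write $a_l=a_{e_l}$. For small $w$, $N$ times the objective at $x+w$ equals
$$
\text{constant}+g^\top w+\sum_{l=1}^d\max\{0,a_l^\top w\}.
$$
Here $g$ is the sum of $c_N-T^\top\pi$ over all scenarios, with $\pi=\pi_l$ for the $d$ selected ones and the unique dual solution for the others.

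This expression is separable in the coordinates $a_l^\top w$. A cell at this vertex therefore corresponds to a cone in which $r$ coordinates vanish and the other $k$ have prescribed signs. Order the scenarios so that the vanishing coordinates come first, which can be done in $r!\,k!$ ways. The cone projects onto a $k$-dimensional set exactly when $a_1^z,\dots,a_r^z$ are independent. In that case, exactly one choice of signs makes $Ax$ the lowest point.

This cone corresponds to a cell exactly when
$$
0\in g^z+\sum_{l>r:\ \text{positive sign}}a_l^z+\sum_{l\le r}(0,1)a_l^z.
$$
Zero cannot lie on the boundary of this parallelotope, since that would give multiple optimal solutions. Let $\xi_i(x)$ be the $z$-gradient of $c_N^\top x+Q_i(x)$, and let $Z=\sum_{l\le r}[0,1)a_l^z$. The condition then says that the sum of the $\xi_i(x)$ over the other $N-d$ scenarios lies in $t+Z$. The vector $t$ is bounded and depends only on the edges and on $c_N$.

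To integrate over the selected scenarios, first fix the $d$ numbers $(\pi_l-\pi_l')^\top h^l=a_l^\top x$. Then integrate each $h^l$ over $Tx+\mathcal N_{e_l}$. This gives the measure $|\det(a_1,\dots,a_d)|\prod_l\lambda_{e_l}(x)\,dx$. The expected number of cells with a simple lowest vertex in $K$ is thus
$$
\frac{N!}{(N-d)!\,k!\,r!}\sum_{e_1,\dots,e_d}\int_{\{x\in\mathcal X:\,Ax\in K\}}
|\det(a_1,\dots,a_d)|\prod_l\lambda_{e_l}(x)\;
\mathbb P\Big(\sum_{i=1}^{N-d}\xi_i(x)\in t+Z\Big)\,dx, \tag{6}
$$
where the sum is over tuples for which both determinants in $\kappa$ are nonzero.

For $r=0$, the probability in (6) equals one. Otherwise, B1 makes Lemma 5 applicable uniformly in $x$, with mean $\mu(x)=\nabla_zf(x)+(c_N-c)^z$. For fixed $b$, substitute $s=\sqrt N\mu(b,z)$. This substitution is injective, and
$$
dz=\frac{N^{-r/2}}{\det H(x)}\,ds.
$$
Since $x^\star(b)$ is interior, every fixed $s$ is eventually in the range, and the corresponding $x$ tends to $x^\star(b)$. The covariance of $\xi_i(x)$ is continuous in $x$. The second bound in Lemma 5 justifies dominated convergence, and the normal density integrates to one. Since $\operatorname{vol}Z=|\det(a_1^z,\dots,a_r^z)|$, expression (6) equals
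$$
N^{d-r}\Big(\int_K\kappa(x^\star(b))\,db+o(1)\Big).
$$

**Other vertices.** There are $O(N^{d-1})$ systems of $d$ independent kink equations that use fewer than $d$ scenarios. The solution $x$ of each system is a surjective linear image of those scenarios. By the decay assumption on $\rho$, it has a bounded density.

For $x$ to be an interior optimal solution, the sum of the remaining $\xi_i(x)$ must lie in a bounded set. Cover that set by $O(1)$ translates of one parallelotope $Z$. The second bound in Lemma 5 and the same substitution show that this event has probability $O(N^{-r})$. By (2) and Theorem 1, each such $x$ lies in $x_N(\mathcal C)$ for $O(1)$ cells $\mathcal C$. These vertices therefore contribute $O(N^{d-1-r})=O(N^{k-1})$ cells in expectation. ∎
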